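\documentclass[11pt]{article}
\usepackage{amssymb,amsthm,amsmath,hyperref}

\def\eee{\mathrm{e}}
\def\eps{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\Tmix}{\tau_{\rm mix}}
\newcommand{\Dvec}{\mathbf{D}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\LOW}{\mathrm{LOW}}
\newcommand{\MID}{\mathrm{MID}}
\newcommand{\ALL}{\mathrm{ALL}}

\title{Slow Convergence of Heated MCMC Algorithms for Phylogenetic Reconstruction without Local Optima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\v{S}tefankovi\v{c} and Vigoda proved that the subtree pruning-and-regrafting (SPR) Markov chain mixes rapidly when it is given plenty of data from one tree with short branches. Phylogenetic software also runs heated chains, in which the likelihood is raised to a power $\beta<1$. This paper asks whether rapid mixing survives heating, and shows that it does not. We give generating trees on $n$ taxa for which the likelihood has no spurious SPR local optimum, the chain mixes in polynomial time at $\beta=0$ and at $\beta=1$, and yet it needs $\eee^{n/10}$ steps at an intermediate $\beta$. As a result, simulated tempering and Metropolis coupling can turn a polynomial mixing time into an exponential one. We also give homoplasy-free data sets of polynomial size on which the unheated chain is exponentially slow. The cause in both cases is a first-order phase transition: the trees that the chain must pass through have adequate likelihood, but there are too few of them.
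\end{abstract}

\section{Introduction}

This paper concerns the effect of temperature on Markov chain Monte Carlo (MCMC) algorithms for phylogeny. Section~\ref{sec:model} sets up the likelihood and Section~\ref{sec:chains} defines the chains. Earlier work and our theorems follow in Section~\ref{sec:results}.

Let $\TT$ be the set of unrooted trees with leaves $1,\dots,n$ and internal vertices of degree three, so that $|\TT|=(2n-5)!!$. Deleting an edge of a tree divides the leaves into two sets. We call this partition a \emph{split}, each of the two sets a \emph{clade}, and the edge the \emph{stem} of the clade.

\subsection{The Jukes--Cantor Model and Maximum Likelihood}
\label{sec:model}

We use the Jukes--Cantor model on the states $\{0,1,2,3\}$. It is convenient to describe an edge $e$ of branch length $t$ by the parameter
\[
x_e=\frac{1-\eee^{-4t/3}}{1+3\eee^{-4t/3}}\in[0,1].
\]
The edge preserves the state with probability $1/(1+3x_e)$, and moves to each other state with probability $x_e/(1+3x_e)$.

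A \emph{character} assigns states to the leaves, and a \emph{labeling} assigns states to all vertices. A \emph{change} of a labeling is an edge whose endpoints have different states. The \emph{weight} of a labeling is the product of $x_e$ over its changes. If $F_\sigma(T,x)$ is the total weight of the labelings that extend the character $\sigma$, then the probability of $\sigma$ is
\begin{equation}\label{eq:mu}
\mu_{T,x}(\sigma)=\frac14\,F_\sigma(T,x)\prod_{e}(1+3x_e)^{-1}.
\end{equation}
Note that $F_\sigma$ is non-decreasing in $x$. For a set $S$ of leaves, $F_S$ refers to the character that is $1$ on $S$ and $0$ elsewhere.

The data $\Dvec$ is a list of $N$ characters, and $\mu_{T,x}(\Dvec)$ is the product of their probabilities. At inverse temperature $\beta\in[0,1]$ we set
\[
w_\beta(T)=\max_x\mu_{T,x}(\Dvec)^\beta,\qquad \pi_\beta(T)\propto w_\beta(T).
\]
In Section~\ref{sec:bayes} the maximum is replaced by an integral against a prior.

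\subsection{Heated SPR Markov Chains}
\label{sec:chains}

The Heat Bath SPR chain of \cite{SV}, run at inverse temperature $\beta$, makes the following transition.
\begin{enumerate}
\item Pick a uniformly random edge and a random one of its two sides. For a terminal edge, take the leaf.
\item Prune that subtree and regraft it onto an edge of the remaining tree. Each resulting tree $T'$ is chosen with probability proportional to $w_\beta(T')$.
\end{enumerate}
The chain is reversible with respect to $\pi_\beta$. We call it \emph{cold} when $\beta=1$. The mixing time $\Tmix$ is the number of steps needed, from the worst start, to come within variation distance $1/(2\eee)$ of stationarity. An SPR move is a special case of a tree bisection and reconnection (TBR) move, which deletes an edge and joins the two components at arbitrary places.

Two standard algorithms use a \emph{ladder} $1=\beta_1>\dots>\beta_q\ge0$. \emph{Simulated tempering} \cite{MP} has states $(T,i)$ and stationary distribution $\pi_{\beta_i}(T)/q$. A step either changes $i$ or makes an SPR move. \emph{Metropolis-coupled MCMC} \cite{Geyer}, which is used by MrBayes \cite{mrbayes}, keeps $q$ trees and has stationary distribution $\pi_{\beta_1}\times\dots\times\pi_{\beta_q}$. A step makes at most one SPR move in each tree, and may exchange trees between temperatures.

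\subsection{Results on Heated MCMC for Phylogenetic Reconstruction}
\label{sec:results}

Rigorous positive results exist at both ends of the temperature range. At $\beta=0$ the target is uniform. Aldous \cite{Aldous} proved rapid mixing of the chain that moves one leaf at a time. Schweinsberg \cite{Sch} determined the order of its relaxation time, and F\'eray and Teyssier \cite{FT} that of its mixing time. The Heat Bath SPR chain makes this move with probability at least $1/2$, so it too mixes in polynomial time at $\beta=0$.

At $\beta=1$, \v{S}tefankovi\v{c} and Vigoda \cite{SV} proved rapid mixing for data from a single tree. They assume that the branch lengths lie between $\alpha_{\min}\eps$ and $\eps$, that $\eps$ is small enough in terms of the tree and $\alpha_{\min}$, and that $N$ is exponentially large in $n$. Their proof shows that every wrong tree is improved by some SPR move. Local optima of the parsimony score for compatible characters are studied in \cite{UFS}.

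The slow mixing examples of Mossel and Vigoda \cite{MV} and of \v{S}tefankovi\v{c} and Vigoda \cite{SVmix} use mixtures of trees on five taxa. There the chain is held at a local optimum, for a time exponential in $N$. Multiple peaks are also observed on real data \cite{WM}. Heating is designed to flatten such peaks, so one might expect it to be harmless when there is only one peak.

We first need a version of the theorem of \cite{SV} with explicit parameters. In all of our statements $n$ is assumed to be sufficiently large.

\begin{theorem}\label{thm:cold}
Let $\eps\le n^{-10}$, and let $T^*\in\TT$ have all branch lengths in $[\eps/n^4,\eps]$. Draw $N\ge n^{10}/\eps$ independent characters from $T^*$. With probability at least $1-\eee^{-n}$, every $T\ne T^*$ has an SPR neighbor of larger likelihood, $\pi_1(T^*)=1-o(1)$, and the cold chain has mixing time $O(n^7)$.
\end{theorem}

Our examples are as follows. Fix $m=10^4$, let $n=km$, and divide the leaves into \emph{groups} $G_1,\dots,G_k$ of size $m$. A group is \emph{intact} in $T$ if it is a clade of $T$. A \emph{grouped tree} is any tree in which all groups are intact, with branch length
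\[
\eps\ \text{ on terminal edges},\qquad
\delta:=\eps/n^2\ \text{ on stems of groups},\qquad
\eps/n^4\ \text{ elsewhere}.
\]
Put
\[
\kappa_c=\frac{(m-1)\ln k}{m\ln(3/\eps)+\ln\delta},\qquad \beta_c=\frac{\kappa_c}{N\delta}.
\]
We call $\beta$ \emph{critical} if $1/30\le(\beta/\beta_c-1)\ln n\le1/20$. The following is our main result.

\begin{theorem}\label{thm:main}
Fix $p\ge10$ and let $\eps=n^{-p}$. Draw $N\ge n^{10}/\eps$ independent characters from a grouped tree. With probability at least $1-\eee^{-n}$, the conclusions of Theorem~\ref{thm:cold} hold together with the following.
\begin{enumerate}
\item For every critical $\beta$, the Heat Bath SPR chain has $\Tmix\ge\eee^{n/10}$. So does every chain on $\TT$ with stationary distribution $\pi_\beta$ that makes at most $k/10$ TBR moves per step. Even from a uniformly random initial tree, such a chain stays at variation distance $1-o(1)$ from $\pi_\beta$ for $\eee^{n/10}$ steps.
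\item Consider any ladder of length $q=n^{O(1)}$. Simulated tempering has $\Tmix\ge\eee^{n/10}$ if $\beta_q\le\beta_c$. Metropolis-coupled MCMC has $\Tmix\ge\eee^{n/10}$ if some $\beta_i$ is critical.
\end{enumerate}
\end{theorem}

A ladder that descends to $\beta_c$ in ratios of at most $1+1/(70\ln n)$ necessarily contains a critical value. The bound for Metropolis coupling is about the joint chain on $q$ trees; we do not claim that its cold coordinate is inaccurate.

In Theorem~\ref{thm:main} the critical values of $\beta$ are small, because $N$ is large. If we may choose the data, then the same bottleneck occurs at any prescribed temperature, including $\beta=1$. Call a data set \emph{homoplasy-free} if there is a tree on which each of its characters needs at most one change.

\begin{theorem}\label{thm:perfect}
Fix $\beta\in(0,1]$. There is a homoplasy-free data set with $n=km$ taxa and at most $n^{3+1/\beta}$ characters for which the conclusions of part~1 of Theorem~\ref{thm:main} hold at inverse temperature $\beta$.
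\end{theorem}

First-order phase transitions are a known obstacle to MCMC in spin systems \cite{GJ}. Bhatnagar and Randall \cite{BR} showed that they defeat tempering for the mean-field Potts model, and Woodard, Schmidler and Huber \cite{WSH} gave general conditions for this. Our deduction of part~2 from a bottleneck follows their approach. In \cite{BR} tempering is also shown to be exponentially slower than a fixed-temperature chain on a restricted Potts model, where both chains take exponential time. A related first-order transition was found for planted hypergraph matchings, by the cavity method, in \cite{ATSZ}. Our contribution is to prove that such a transition occurs in the space of phylogenies, on homogeneous data and with no local optimum other than the generating tree.

Section~\ref{sec:proof} contains the proofs. Section~\ref{sec:bayes} treats posterior distributions, and Section~\ref{sec:discussion} lists what remains open.

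\section{Proofs of Rapid and Torpid Mixing}
\label{sec:proof}

\subsection{Overview}

After heating, the character that separates a group from the other leaves is counted about $\kappa=\beta N\delta$ times. An intact group explains this character by one change on an internal edge, at a cost of roughly $\delta^\kappa$. A group whose leaves are scattered over the tree uses $m$ terminal edges, at a cost of roughly $\eps^{\kappa m}$. In return it has $m$ pieces to place instead of one. The two options tie at $\kappa=\kappa_c$. All other options are then negligible, because a change is more expensive on an internal edge than on a terminal edge.

A scattered leaf cannot be placed inside an intact group. So if only a fraction $s$ of the groups is scattered, each of the $sn$ scattered leaves has only about a fraction $s$ of the usual number of places. This gives a factor $s^{sn}$, which is exponentially small for intermediate $s$, and that is the bottleneck.

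Section~\ref{sec:lik} collects general estimates, and Section~\ref{sec:cold} treats the cold chain. Sections~\ref{sec:heated} and~\ref{sec:count} make the calculation above rigorous, and Section~\ref{sec:torpid} derives the lower bounds.

\subsection{Estimating the Likelihood}
\label{sec:lik}

Characters that differ by a permutation of the states have the same probability, so we pool their frequencies. In particular we may speak of the frequency of a split. For a frequency vector $\nu$, let $\nu_0$ be the frequency of the constant characters, and define
\[
\ell_\nu(T,x)=\sum_\sigma\nu(\sigma)\ln F_\sigma(T,x)-\sum_e\ln(1+3x_e),
\qquad \ell_\nu(T)=\max_x\ell_\nu(T,x).
\]
If $\hat\nu$ is the frequency vector of the data, then $w_\beta(T)\propto\exp(\beta N\ell_{\hat\nu}(T))$.

Throughout, $X$ is the sum of $x_e$ over all edges and $Y$ is the sum over internal edges. A labeling is specified by the state of one vertex, the set of changes, and one of three choices for each change. Hence, if $X\le1/6$,
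\begin{equation}\label{eq:tail}
\text{labelings with at least $c$ changes have total weight}\le8(3X)^c.
\end{equation}
If we also require a change on an internal edge, then
\begin{equation}\label{eq:tailint}
\text{the total weight is at most }24\,Y(3X)^{c-1}.
\end{equation}

The first lemma will show that $X$ is small whenever the likelihood is competitive.

\begin{lemma}\label{lem:X}
For all $\nu,T,x$ we have $\ell_\nu(T,x)\le-\nu_0\min(1,X)/3$.
\end{lemma}

\begin{proof}
We have $\ell_\nu=\sum\nu(\sigma)\ln(4\mu_{T,x}(\sigma))$, and every term is at most zero. Thus $\ell_\nu\le\nu_0\ln\Pr(\text{all leaves agree})$.

Properly color the edges with three colors. The two heaviest color classes form disjoint leaf-to-leaf paths, whose parameters sum to at least $2X/3$. The increments of the state modulo $4$ along different edges are independent. So the events that the two ends of a path agree are independent for these paths. For a path with parameter sum $z$, the event has probability
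\[
\frac14+\frac34\prod_e\frac{1-x_e}{1+3x_e}\le\frac14+\frac34\eee^{-z}\le\eee^{-\min(1,z)/2}.
\]
Multiplying over the paths proves the lemma.
\end{proof}

The second lemma lets us perturb the frequencies.

\begin{lemma}\label{lem:perturb}
Suppose $\|\nu-\nu'\|_1\le\Delta\le1/2$, and let $x_e^+=\min(x_e+\Delta,1)$. Then
\[
\ell_\nu(T,x)\le\ell_{\nu'}(T,x^+)+O(n\Delta\ln(1/\Delta)).
\]
\end{lemma}

\begin{proof}
Since $F_\sigma$ is monotone, $\ell_\nu(T,x)\le\ell_\nu(T,x^+)+6n\Delta$. Every character has an extension whose changes are all terminal. Hence $4^{-2n}\Delta^n\le4\mu_{T,x^+}(\sigma)\le1$, which bounds the effect of replacing $\nu$ by $\nu'$.
\end{proof}

In the setting of Theorem~\ref{thm:cold}, call the data \emph{typical} if
\begin{itemize}
\item the frequency of each split of $T^*$ is within $\eps/(10n^4)$ of its branch length, and
\item all other non-constant characters have total frequency at most $\eps/n^6$.
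\end{itemize}
The number of substitutions in one character is Poisson with mean at most $2n\eps$. So the probability of each split is within $O(n^2\eps^2)=O(\eps/n^8)$ of its branch length, and the other non-constant characters have total probability $O(\eps/n^8)$. By Bernstein's inequality each requirement fails with probability $\exp(-\Omega(N\eps/n^8))\le\exp(-\Omega(n^2))$. The data is therefore typical with probability at least $1-\eee^{-n}$. We prove Theorems~\ref{thm:cold} and~\ref{thm:main} for all typical data.

\subsection{Proof of Rapid Mixing: Theorem~\ref{thm:cold}}
\label{sec:cold}

In this subsection $\ell=\ell_{\hat\nu}$ and $L=\ln(1/\eps)$.

\begin{lemma}\label{lem:move}
For typical data, $-4n^2\eps L\le\ell(T)\le0$ for all $T$. Moreover, every $T\ne T^*$ has an SPR neighbor $T'$ with $\ell(T')\ge\ell(T)+\eps L/(8n^4)$.
\end{lemma}

As in \cite{SV}, we take a smallest clade of $T^*$ that is missing from $T$ and bring its two halves together. Either half can be moved to the other. The Cauchy--Schwarz inequality will show that, on average over these two moves, no split of $T^*$ becomes harder to explain.

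\begin{proof}
Non-constant characters have total frequency at most $3n\eps$. Taking $x_e=\eps$ on terminal edges and $x_e=0$ elsewhere gives $\ell(T)\ge-3n^2\eps L-3n\eps$. Together with Lemma~\ref{lem:X}, this proves the first assertion. It also shows that a maximizer $x$ for $T$ has $X\le\bar X:=13n^2\eps L$.

Let $S$ be a smallest clade of $T^*$ that is not a clade of $T$. It is the disjoint union of two clades $S_1,S_2$ of $T^*$, and these are clades of $T$. Let $v_i$ be the vertex at which the stem of $S_i$ meets the rest of $T$. Let $a\ge0.9\eps/n^4$ be the frequency of the split of $S$, and put $\eta=72\bar X^2$. Since $n\le\eps^{-1/10}$, we have
\[
a/\eta\ge\eps^{-1/6},\qquad 24\bar X\le\sqrt a,\qquad n\eta=o(a).
\]

For $i=1,2$ we build a tree $T_i$ with parameters. Detach the stems of $S_1$ and $S_2$ from $v_1$ and $v_2$, and attach both to a new vertex $u$. Join $u$ to $v_i$ by a new edge with parameter $a$. Add $\eta$ to every old parameter. One vertex now has degree two, and suppressing it does not change the distribution of characters. Up to this suppression, $T_i$ is an SPR neighbor of $T$. We compare $F_\sigma(T)$ with $\sqrt{F_\sigma(T_1)F_\sigma(T_2)}$ in four cases.

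\emph{Case 1: $\sigma$ is the split of $S$.} By \eqref{eq:tail}, $F_\sigma(T)\le\eta$, whereas $F_\sigma(T_i)\ge a$.

\emph{Case 2: $\sigma$ is a split of $T^*$ with one side properly contained in $S$.} The same edge $e$ realizes this split in $T$ and in $T_i$. So $F_\sigma(T)\le x_e+\eta\le F_\sigma(T_i)$.

\emph{Case 3: $\sigma$ is constant, or is any other split of $T^*$.} Then $\sigma$ is constant on $S$, say equal to $0$. Let $B_i(c)$ be the total weight of the labelings of the subtree on $S_i$ together with its stem, given state $c$ at $v_i$. We have $B_i(0)\ge1$, and $B_i(c)\le24X\le\sqrt a\,B_i(0)$ for $c\neq0$. Let $\tau$ range over the labelings of the rest of $T$ that agree with $\sigma$. Write $\omega(\tau)$ for the weight of $\tau$, and $\chi_i$ for the indicator of $\tau(v_i)\ne0$. Then
\begin{align*}
F_\sigma(T)&\le B_1(0)B_2(0)\sum_\tau\omega(\tau)\,a^{(\chi_1+\chi_2)/2},\\
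F_\sigma(T_i)&\ge B_1(0)B_2(0)\sum_\tau\omega(\tau)\,a^{\chi_i}.
\end{align*}
By Cauchy--Schwarz, $F_\sigma(T)^2\le F_\sigma(T_1)F_\sigma(T_2)$.

\emph{Case 4: all remaining $\sigma$.} These have total frequency at most $\eps/n^6$. They satisfy $F_\sigma(T)\le1$ and $F_\sigma(T_i)\ge\eta^n\ge\eps^{2n}$.

Finally, $\sum_e\ln(1+3x_e)$ grows by at most $3a+6n\eta$. Altogether,
\[
\frac{\ell(T_1)+\ell(T_2)}2-\ell(T)\ \ge\ \frac{aL}6-\frac{2\eps L}{n^5}-3a-6n\eta\ \ge\ \frac{\eps L}{8n^4}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cold}]
Let $f=\ln w_1$ and $\Gamma=N\eps L/(8n^4)\ge n^6$. By Lemma~\ref{lem:move}, the values of $f$ lie in an interval of length $32n^6\Gamma$, and every $T\ne T^*$ has a neighbor where $f$ is larger by at least $\Gamma$. Hence $f(T)\le f(T^*)-\Gamma$ for $T\ne T^*$, and $\pi_1(T^*)\ge1-|\TT|\eee^{-\Gamma}=1-o(1)$.

Once the subtree is chosen, the new tree is drawn with probability proportional to $\eee^f$ from at most $2n$ candidates, which include the current tree. This distribution has entropy at most $\ln(2n)$. So the expected new value of $f$ is at least the best candidate value minus $\ln(2n)$.

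The subtree of Lemma~\ref{lem:move} is chosen with probability at least $1/(4n)$. Away from $T^*$, the drift of $f$ is therefore at least $\Gamma/(4n)-\ln(2n)\ge\Gamma/(8n)$, and the expected time to reach $T^*$ is at most $256n^7$. By stationarity, a chain started at $T^*$ is elsewhere at any given time with probability at most $(1-\pi_1(T^*))/\pi_1(T^*)=o(1)$. Markov's inequality completes the proof.
\end{proof}

\subsection{Estimating the Heated Weights}
\label{sec:heated}

In this subsection and the next we assume only that
\begin{equation}\label{eq:range}
n^{-O(1)}\le\eps\le n^{-1-1/m},\qquad\delta=\eps/n^2.
\end{equation}
Asymptotic notation refers to $n\to\infty$. It is uniform in the tree and its parameters, and may depend on $m$.

Let $\nu$ be the \emph{ideal} frequency vector. It gives frequency $\eps$ to the split of each leaf, frequency $\delta$ to the split of each group, and the rest to the constant characters. Write $x_i$ for the parameter of the terminal edge at leaf $i$. The function $\varphi(z)=\eps\ln z-\ln(1+3z)$ attains its maximum $\varphi^\circ$ at $x^\circ=\eps/(3(1-\eps))$. Define
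\[
K=\bigl\{x:\ |x_i/x^\circ-1|\le n^{-1/3}\text{ for every leaf }i,\quad Y\le\delta n\ln^2n\bigr\}.
\]
The next lemma says that only $x\in K$ matters, and that on $K$ the topology enters only through the $k$ group characters.

\begin{lemma}\label{lem:local}
For every $T$ and every $x\in K$,
\begin{equation}\label{eq:inK}
\ell_\nu(T,x)=\sum_{i=1}^n\varphi(x_i)-3Y+\delta\sum_{j=1}^k\ln F_{G_j}(T,x)+o(\delta n).
\end{equation}
For $x\notin K$ we have $\ell_\nu(T,x)\le n\varphi^\circ-\delta n\ln^2n$.
\end{lemma}

\begin{proof}
The lower bound in \eqref{eq:inK} follows from $F_\emptyset\ge1$, $F_{\{i\}}\ge x_i$ and $\ln(1+3z)\le3z$.

Suppose $X>n\eps\ln^2n$. Then $x\notin K$, and Lemma~\ref{lem:X} gives $\ell_\nu\le-n\eps\ln^2n/4$. This is enough, because $n\varphi^\circ=-O(n\eps\ln n)$. We may thus assume $X\le n\eps\ln^2n\le n^{-1/(2m)}$. In particular $F_{G_j}\le1$ for all $j$.

A labeling without internal changes is constant on the internal vertices. Write $F_{\{i\}}=x_i+r_i$. By \eqref{eq:tailint}, both $F_\emptyset-1$ and $\sum_ir_i$ are at most
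\[
72XY+3nX^{n-1}=O(XY)+o(\delta).
\]
Also $F_{\{i\}}\le\max(x_i,\eps/100)\,\eee^{100r_i/\eps}$. Let $\bar\varphi(z)=\eps\ln\max(z,\eps/100)-\ln(1+3z)$. We obtain
\begin{equation}\label{eq:upper}
\ell_\nu(T,x)\le\sum_i\bar\varphi(x_i)-3Y+\delta\sum_j\ln F_{G_j}+O(XY)+o(\delta).
\end{equation}
On $K$ we have $\bar\varphi(x_i)=\varphi(x_i)$ and $XY=o(\delta n)$, which proves \eqref{eq:inK}.

For $z\le\eps/100$ we have $\bar\varphi(z)\le\varphi^\circ-\eps$. As a function of $\ln z$, $\varphi$ is concave, with second derivative $-\Theta(\eps)$ near its maximum. Hence $\bar\varphi\le\varphi^\circ$ everywhere, and a terminal edge that violates the condition in $K$ loses $\Omega(\eps n^{-2/3})=\Omega(\delta n^{4/3})$. Moreover $-3Y+O(XY)\le-2Y$. The bound for $x\notin K$ now follows from \eqref{eq:upper}.
\end{proof}

Fix a constant $\kappa_0>0$. Let $\kappa\in[\kappa_0,1]$ and $b=\kappa/\delta$, and consider the normalized weight
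\[
W(T)=\exp\bigl(b(\ell_\nu(T)-n\varphi^\circ)\bigr).
\]
We record three bounds on it. First take $x_i=x^\circ$ and $Y=0$, and use $F_G\ge\prod_{i\in G}x_i$. This gives
\begin{equation}\label{W1}
W(T)\ge\eee^{-o(n)}(\eps/3)^{\kappa n}\qquad\text{for every }T.
\end{equation}
The right side is $\eee^{-O(n\ln n)}$, so by Lemma~\ref{lem:local} the maximizing $x$ lies in $K$. Next, if all groups are intact, we may give their stems the parameter $\delta/3$. Since $3\eee<9$,
\begin{equation}\label{W2}
W(T)\ge\eee^{-o(n)}(\delta/9)^{\kappa k}\qquad\text{if all groups are intact in }T.
\end{equation}

For the upper bound we replace the maximum over $x$ by a sum over a grid that does not depend on the groups. Let $h$ range over the non-negative integer vectors, indexed by the internal edges, whose sum $|h|$ is at most $n\ln^2n$. Let $x^h$ equal $(1+n^{-1/3})x^\circ$ on terminal edges and $(h_e+1)m/b$ on internal edges. Given $x\in K$, the choice $h_e=\lfloor bx_e/m\rfloor$ satisfies $x\le x^h$ and $bY\ge m|h|$. Therefore
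\begin{equation}\label{W3}
W(T)\le\eee^{o(n)}\sum_h\eee^{-3m|h|}\prod_{j=1}^kF_{G_j}(T,x^h)^\kappa.
\end{equation}

\subsection{Counting Trees by Their Intact Groups}
\label{sec:count}

Let $g(T)$ be the number of intact groups, and define the sets of trees
\[
\LOW=\{g<k/3\},\qquad\MID=\{k/3\le g\le2k/3\},\qquad\ALL=\{g=k\}.
\]
Let
\[
I=k\delta^\kappa,\qquad J=\bigl(k(\eps/3)^\kappa\bigr)^m,\qquad M=\max(I,J).
\]
One should think of $I$ and $J$ as the contributions of an intact and of a scattered group. Note that
\begin{equation}\label{eq:IJ}
\ln(I/J)=(\kappa/\kappa_c-1)(m-1)\ln k.
\end{equation}

\begin{lemma}\label{lem:count}
Assume \eqref{eq:range} and $\kappa\in[\kappa_0,1]$. Let $W$ be any function on $\TT$ that satisfies \eqref{W1}--\eqref{W3}, and let $\pi\propto W$. Then:
\begin{enumerate}
\item[(a)] $\pi(T)\ge\eee^{-n/200}(J/M)^k/|\TT|$ for every $T$;
\item[(b)] $\pi(\ALL)\ge\eee^{-n/200}(I/M)^k$;
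\item[(c)] $\pi(\MID)\le\eee^{n/200-n/4}$;
\item[(d)] if $\ln(I/J)\ge m/40$, then $\pi(\LOW)\le\eee^{-n/200}$.
\end{enumerate}
\end{lemma}

To bound a sum over trees from above, we hold the tree fixed and sum over the ways of dividing its leaves into groups. This change of viewpoint is familiar from planted problems. We can afford to lose a factor polynomial in $m$ for each group, since the bottleneck gains a factor exponential in $m$.

\begin{proof}
Let $P=n!/(m!)^k$ be the number of ordered partitions of the leaves into sets of size $m$. For $\mathcal S\subseteq\TT$ put
\[
Z(\mathcal S)=\frac{P}{|\TT|}\sum_{T\in\mathcal S}W(T).
\]

\emph{Lower bounds.} From $n!\ge(n/\eee)^n$ and $m!\le\eee m(m/\eee)^m$ we get $P\ge k^n/(\eee m)^k$. Next, $|\ALL|=(2k-5)!!\,((2m-3)!!)^k$. We have $|\TT|\le2^nn!$, $(2m-3)!!\ge2^mm!/(4m^2)$, and $(2k-5)!!\ge(k/2)^k$ for large $k$. Thus $P|\ALL|/|\TT|\ge(k/(8m^2))^k$. By \eqref{W1} and \eqref{W2},
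\begin{equation}\label{eq:Zlow}
Z(\{T\})\ge\frac1{|\TT|}\Bigl(\frac J{76m^2}\Bigr)^k,\qquad
Z(\ALL)\ge\Bigl(\frac I{76m^2}\Bigr)^k.
\end{equation}
In particular $Z(\TT)\ge(M/(76m^2))^k$.

\emph{Upper bounds.} Let $\mathcal S$ be defined by a condition on $g$. By symmetry, the sum of the right side of \eqref{W3} over $T\in\mathcal S$ is the same for every ordered partition $(G_1,\dots,G_k)$. Hence
\begin{equation}\label{eq:swap}
Z(\mathcal S)\le\eee^{o(n)}\max_{T\in\TT}\sum_h\eee^{-3m|h|}\sum_{(G_1,\dots,G_k)}\ \prod_jF_{G_j}(T,x^h)^\kappa,
\end{equation}
where the inner sum is over the partitions for which the number of parts that are clades of $T$ meets the condition.

Fix $T$ and $h$, and let $\rho=1+|h|/n$. At $x^h$ we have $X\le n\eps$ and $Y\le mn\rho/b$. For a set $G$ of $m$ leaves, the labelings counted by $F_G$ are of three kinds.
\begin{itemize}
\item There is a single change, on an internal edge. This requires $G$ to be a clade, and the edge is its stem.
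\item There is no internal change. These labelings have total weight at most $(1+o(1))(\eps/3)^m+3\eps^{n-m}\le2(\eps/3)^m$.
\item There are at least two changes, one of them internal. Denote the total weight of these labelings by $R_G$.
\end{itemize}
Since $\kappa\le1$, it follows that $F_G^\kappa\le f_1(G)+f_2(G)+f_3(G)$, where
\[
\begin{array}{l|ccc}
 & f_1(G) & f_2(G) & f_3(G)\\ \hline
G\text{ a clade} & (x^h_{\text{stem}})^\kappa & 0 & R_G^\kappa+2(\eps/3)^{\kappa m}\\[2pt]
G\text{ not a clade} & 0 & 2(\eps/3)^{\kappa m} & R_G^\kappa
\end{array}
\]
There are fewer than $n$ internal edges, and $b^{-\kappa}\le2\delta^\kappa$. So by concavity,
\[
\sum_Gf_1(G)\le n^{1-\kappa}Y^\kappa\le2m^2\rho I.
\]
The third term is controlled by the following claim, which we prove afterwards.

\begin{claim}\label{claim:other}
We have $\sum_Gf_3(G)\le\gamma\rho M$, where $\gamma=o(1)$ does not depend on $T$ or $h$.
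\end{claim}

Expand $\prod_j(f_1+f_2+f_3)(G_j)$ into $3^k$ terms, and consider a term with $k_i$ factors $f_i$. It vanishes unless $k_1\le g$ and $k_2\le k-g$. To sum it over partitions, first choose the sets that carry $f_1$ or $f_3$. The remaining $k_2m$ leaves can then be partitioned in at most $k_2^{k_2m}$ ways. The sum is therefore at most
\[
(2m^2\rho I)^{k_1}(\gamma\rho M)^{k_3}\bigl(2(k_2/k)^mJ\bigr)^{k_2}\le(2m^2\rho M)^k\,\theta,
\]
where, with $s=k_2/k$,
\[
\theta=\gamma^{k_3}\,s^{sn}\,(J/M)^{k_2}\le1.
\]
Since $\rho^k\le\eee^{|h|}$, we have $\sum_h\eee^{-3m|h|}\rho^k\le(1-\eee^{-2m})^{-n}\le2^k$. Now \eqref{eq:swap} yields
\begin{equation}\label{eq:Zup}
Z(\mathcal S)\le(13m^2M)^k\max\theta,
\end{equation}
with the maximum over the triples $(k_1,k_2,k_3)$ that are possible for $\mathcal S$.

\emph{Conclusion.} For $m=10^4$ we have $(13\cdot76\,m^4)^k\le\eee^{n/200}$. Parts (a) and (b) follow from \eqref{eq:Zlow} and from \eqref{eq:Zup} with $\mathcal S=\TT$.

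For (c) and (d), triples with $k_3\ge k/12$ have $\theta\le\gamma^{k/12}\le\eee^{-n}$, so assume $k_3<k/12$. For $\mathcal S=\MID$ this forces $1/4\le s\le2/3$, and there $s^s\le\eee^{-1/4}$. This proves (c). For $\mathcal S=\LOW$ it forces $k_2\ge k/2$. Under the hypothesis of (d) we then have $\theta\le\eee^{-n/80}$, which proves (d).
\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:other}]
At most $n$ sets $G$ are clades, so the terms $2(\eps/3)^{\kappa m}$ contribute at most $2nJ/k^m=o(M)$.

Write $R_G=\sum_{c=2}^mR_{G,c}$. For $c<m$, the term $R_{G,c}$ collects the labelings with exactly $c$ changes, and $R_{G,m}$ collects those with at least $m$ changes. By \eqref{eq:tailint},
\[
\sum_GR_{G,c}=O\bigl(Y(n\eps)^{c-1}\bigr)=O\bigl(\rho\,(\delta/\eps)(n\eps)^c\bigr).
\]
Only $O(n^c)$ sets $G$ have $R_{G,c}>0$. For $c<m$ this is because there are $O(n^c)$ labelings with $c$ changes, and for $c=m$ it is trivial. Put $z=n\eps^\kappa$ and $\lambda=(\delta/\eps)^\kappa=n^{-2\kappa}$. H\"older's inequality gives
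\[
\sum_GR_{G,c}^\kappa\le O(n^c)^{1-\kappa}\Bigl(\sum_GR_{G,c}\Bigr)^\kappa=O(\rho\lambda z^c).
\]
Now $\lambda z=mI$ and $z^m=O(J)$, so
\[
\lambda z^c=\lambda^{\frac{c-1}{m-1}}\,(\lambda z)^{\frac{m-c}{m-1}}\,(z^m)^{\frac{c-1}{m-1}}=O\bigl(n^{-2\kappa_0/(m-1)}M\bigr).
\]
Summing over $c$ proves the claim.
\end{proof}

\subsection{Proof of Torpid Mixing: Theorems~\ref{thm:main} and~\ref{thm:perfect}}
\label{sec:torpid}

We use two combinatorial facts. First, a TBR move changes $g$ by at most $3$. Indeed, it deletes one edge and subdivides at most two. An intact group stays intact unless one of these edges is its stem or lies in its subtree, and the same applies to the reverse move. Consequently, a step of at most $k/10$ TBR moves can leave $\LOW$ only by entering $\MID$.

Second,
\begin{equation}\label{eq:unif}
|\TT\setminus\LOW|\le n^{-n/4}|\TT|.
\end{equation}
To see this, fix the tree, choose the groups at random, and let $r=\lceil k/3\rceil$. The probability that some $r$ groups are all clades is at most
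\[
2^kn^r(m!)^r\frac{(n-rm)!}{n!}=n^{-r(m-1)}\eee^{O(n)}.
\]

\begin{proof}[Proof of part 1 of Theorem~\ref{thm:main}]
Typical data from a grouped tree has $\|\hat\nu-\nu\|_1=O(\eps/n^3)=O(\delta/n)$. By Lemma~\ref{lem:perturb},
\begin{equation}\label{eq:close}
|\ell_{\hat\nu}(T)-\ell_\nu(T)|=O(\delta\ln n)\qquad\text{for all }T.
\end{equation}
Set $b=\beta N$, $\kappa=b\delta$ and $\kappa_0=1/(10p)$. For $\kappa\in[\kappa_0,1]$, \eqref{eq:close} shows that $w_\beta$ is proportional to a function satisfying \eqref{W1}--\eqref{W3}. So Lemma~\ref{lem:count} applies to $\pi_\beta$.

Let $\beta$ be critical. Since $\kappa_c\to(m-1)/((m-1)p-2)$, we have $\kappa\in[\kappa_0,1]$. By \eqref{eq:IJ},
\begin{equation}\label{eq:window}
m/40\le\ln(I/J)\le m/20.
\end{equation}
By part (a) of the lemma, the uniform distribution is at most $\eee^{0.055n}\pi_\beta$ pointwise. Steps of the chain preserve this inequality. So by (c), a chain with a uniform start is in $\MID$ at any given time with probability at most $\eee^{-0.19n}$. By \eqref{eq:unif} and a union bound, with probability $1-o(1)$ it starts in $\LOW$ and stays there for $\eee^{n/10}$ steps. But $\pi_\beta(\LOW)=o(1)$ by (d).
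\end{proof}

\begin{proof}[Proof of part 2 of Theorem~\ref{thm:main}]
We first show that
\begin{align}
\pi_\beta(\MID)&\le\eee^{-n/5}&&\text{for every }\beta,\label{eq:allbeta}\\
\pi_\beta(\LOW)&\ge\eee^{-0.06n}&&\text{if $\beta\le\beta_c$ or $\beta$ is critical.}\label{eq:lowbeta}
\end{align}
For $\kappa\in[\kappa_0,1]$, both follow from Lemma~\ref{lem:count}, \eqref{eq:IJ} and \eqref{eq:unif}.

Let $\kappa<\kappa_0$. By Lemma~\ref{lem:local}, \eqref{W1} and \eqref{eq:close}, the values of $\ell_{\hat\nu}(T)$ lie in an interval of length $(1+o(1))\,\delta pn\ln n$. So the weights of any two trees are within a factor $n^{n/8}$ of each other, and \eqref{eq:unif} gives both bounds.

Let $\kappa>1$, where only \eqref{eq:allbeta} is needed. On $K$, a group that is not intact has $F_G\le72XY+2(\eps/3)^m\le\delta n^{-7}$, and an intact group has $F_G\le\delta n^2$. Hence for $T\in\MID$ and $T'\in\ALL$,
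\begin{align*}
\ell_{\hat\nu}(T)&\le n\varphi^\circ+\delta k\ln(\delta/n)+o(\delta n),\\
\ell_{\hat\nu}(T')&\ge n\varphi^\circ+\delta k\ln(\delta/9)-o(\delta n).
\end{align*}
Every tree in $\MID$ thus has smaller likelihood than every tree in $\ALL$, so $\pi_\beta(\MID)/\pi_\beta(\ALL)$ decreases with $\beta$. At $\kappa=1$ we have $M=I$, and this ratio is at most $\eee^{-0.24n}$ by (b) and (c). This proves \eqref{eq:allbeta}.

We now use the bottleneck bound \cite[Chapter~7]{LPW}. Suppose that a set and its complement both have stationary probability at least $u$, and that the stationary chain passes from the set to its complement in a given step with probability at most $v$. Then $\Tmix\ge u/(4v)$.

For simulated tempering, take the states whose tree is in $\LOW$. By \eqref{eq:lowbeta} at $\beta_q$ and Theorem~\ref{thm:cold} at $\beta_1$, we may take $u=\eee^{-0.06n}/q$. By \eqref{eq:allbeta} we may take $v=\eee^{-n/5}$.

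For Metropolis coupling, let $H$ be the number of trees in $\LOW$. A step can change $H$ only if some tree is in $\MID$ before or after it, so $v=2q\eee^{-n/5}$ is valid for any set defined in terms of $H$. Single out a critical coordinate. Let $H_0$ be the most likely number of trees in $\LOW$ among the other coordinates; it has probability at least $1/q$. Independently, the critical coordinate is in $\LOW$ with probability at least $\eee^{-0.06n}$, and outside $\LOW$ with probability at least $1/2$. So for the set $\{H\le H_0\}$ we may take $u=\eee^{-0.06n}/q$.

In both cases $\Tmix\ge\eee^{0.14n}/(8q^2)\ge\eee^{n/10}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:perfect}]
Take $n^2$ copies of the split of each leaf and one copy of the split of each group. Add constant characters until the total is
\[
N=\Bigl\lceil\eee^{1/(30\beta)}\,k^{1/\beta}\,(n^2/3)^{m/(m-1)}\Bigr\rceil\le n^{3+1/\beta}.
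\]
On any tree in $\ALL$, each character needs at most one change. The frequency vector is exactly the ideal one, with $\eps=n^2/N=\Theta(n^{-1/\beta-2/(m-1)})$ and $\delta=1/N$, so \eqref{eq:range} holds. Here $b=\beta N$ and $\kappa=\beta$, and
\[
\ln(I/J)=\beta\bigl((m-1)\ln N-m\ln(n^2/3)\bigr)-(m-1)\ln k=\frac{m-1}{30}+o(1).
\]
Thus Lemma~\ref{lem:count} applies with $\kappa_0=\beta$, and \eqref{eq:window} holds. The argument following \eqref{eq:window} completes the proof.
\end{proof}

\section{Bayesian Inference}
\label{sec:bayes}

Give the topology a uniform prior. Give the branch lengths independent priors with a common fixed density that is continuous and positive at zero, such as an exponential density. The parameters $x_e$ then have a density $\psi$ with the same two properties. The \emph{power posterior} gives a tree the weight
\begin{equation}\label{eq:post}
w_\beta(T)=\int\mu_{T,x}(\Dvec)^\beta\prod_e\psi(x_e)\,dx.
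\end{equation}
For $\beta=1$ this is the posterior. Stepping-stone estimates of the marginal likelihood \cite{Xie} require samples from power posteriors for values of $\beta$ running all the way down to $0$.

\subsection{Extension of the Theorems to Power Posteriors}

\begin{theorem}\label{thm:bayes}
Theorem~\ref{thm:cold}, part~1 of Theorem~\ref{thm:main}, and Theorem~\ref{thm:perfect} also hold for the weights \eqref{eq:post}.
\end{theorem}

\begin{proof}
For Theorem~\ref{thm:cold}, let $x$ be a maximizer for $T$, and recall that $X=o(1)$. On the box $\prod_e[x_e,x_e+1/N]$ the likelihood is at least $\eee^{-6n}$ times its maximum, by \eqref{eq:mu}. The box has prior mass $N^{-O(n)}$. So passing to \eqref{eq:post} changes $\ln w_1$ by $O(n\ln N)=o(\Gamma)$, and the drift argument goes through.

For the lower bounds it suffices to show that a multiple of $w_\beta$ satisfies \eqref{W1}--\eqref{W3}. We start with the ideal frequencies. Let $U$ be the interval that $K$ allows for a terminal parameter, and put
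\[
C=\Bigl(\int_U\eee^{b\varphi(z)}\psi(z)\,dz\Bigr)^n\Bigl(\frac{\psi(0)}{3b}\Bigr)^{n-3}.
\]
By \eqref{eq:inK} and the continuity of $\psi$ at zero,
\[
\frac1C\int_K\eee^{b\ell_\nu(T,x)}\prod_e\psi(x_e)\,dx
=\eee^{o(n)}\,\mathbb E\Bigl[\mathbf 1_K\prod_jF_{G_j}(T,x)^\kappa\Bigr].
\]
In the expectation the coordinates are independent. The terminal ones have density proportional to $\eee^{b\varphi}\psi$ on $U$, and the internal ones are exponential with rate $3b$. The three bounds are obtained as follows.
\begin{itemize}
\item Since $\mathbb EY=O(\delta n)$, we have $x\in K$ with probability $1-o(1)$. This gives \eqref{W1}.
\item Any $k$ given internal parameters all exceed $\delta/3$ with probability $\eee^{-\kappa k}$. Conditioned on this, $Y$ still has mean $O(\delta n)$. This gives \eqref{W2}.
\item The event that $\lfloor bx_e/m\rfloor=h_e$ for all internal $e$ has probability at most $\eee^{-3m|h|}$. This gives \eqref{W3}.
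\end{itemize}
Restricting the integral over $U$ to $[x^\circ,x^\circ+1/b]$ shows that $C\ge\eee^{bn\varphi^\circ-O(n\ln n)}$. By Lemma~\ref{lem:local}, the complement of $K$ then contributes at most $\eee^{-\kappa n\ln^2n+O(n\ln n)}$ after division by $C$. This is negligible compared with \eqref{W1}.

It remains to pass from $\nu$ to typical data. Lemma~\ref{lem:perturb} with $\Delta=\Theta(\delta/n)$ gives
\[
b\ell_{\hat\nu}(T,x)\le b\ell_\nu(T,x^+)+o(n),\qquad
b\ell_\nu(T,x)\le b\ell_{\hat\nu}(T,x^+)+o(n).
\]
Use the first inequality for an upper bound on the integral; the points with $x^+\notin K$ are negligible as before. Use the second, over $x\in K$, for a lower bound. Whenever $x$ or $x^+$ is in $K$, the map $x\mapsto x^+$ is a translation that changes the prior density by a factor $\eee^{o(n)}$. Hence the integrals for $\hat\nu$ and $\nu$ agree up to a factor $\eee^{o(n)}$.
\end{proof}

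\section{Discussion}
\label{sec:discussion}

{\bf The Parsimony Limit:}
Our bottleneck comes from the difference between $\ln(1/\delta)$ and $\ln(1/\eps)$, which enters through the factor $\lambda$ in Claim~\ref{claim:other}. This is why Theorem~\ref{thm:main} takes $\eps$ polynomially small. If $\eps\to0$ with $n$ and the ratios of the branch lengths fixed, the two logarithms become equivalent, and to leading order the likelihood depends only on the cut-distance $A(T)$ of \cite{SV}. We do not know whether the SPR chain for the weights $\eee^{-\beta A(T)}$ mixes rapidly for every $\beta$.

{\bf Sampled Data without Heating:}
The data in Theorem~\ref{thm:perfect} is constructed. A sample of that length from a Jukes--Cantor tree with similar branch lengths would contain characters with several substitutions. It would be interesting to know whether the transition survives this noise. If it does, the mixing time of the cold chain would fail to be monotone in the number of characters.

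{\bf Size of the Examples:}
We have not optimized the constants, and the proofs require $n$ to be extremely large. The theorems show that the absence of local optima does not certify a heated chain; they do not show that the effect arises on data sets of present size. Slowly heating and then cooling a chain on a tree with many small, weakly supported clades, and looking for hysteresis in $g(T)$, would be a way to test this.

\begin{thebibliography}{99}
\bibitem{ATSZ} U. Adomaityte, A. Toshniwal, G. Sicuro and L. Zdeborov\'a. Planted matching problems on random hypergraphs. arXiv:2209.03423, 2022.
\bibitem{Aldous} D. Aldous. Mixing time for a Markov chain on cladograms. \emph{Combin. Probab. Comput.} 9, 2000.
\bibitem{BR} N. Bhatnagar and D. Randall. Simulated tempering and swapping on mean-field models. arXiv:1508.04521, 2015.
\bibitem{FT} V. F\'eray and L. Teyssier. The Aldous chain on cladograms mixes in order $n^2$ steps. arXiv:2609.16955, 2026.
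\bibitem{Geyer} C. Geyer. Markov chain Monte Carlo maximum likelihood. \emph{Proc. 23rd Symposium on the Interface}, 1991.
\bibitem{GJ} V. Gore and M. Jerrum. The Swendsen--Wang process does not always mix rapidly. \emph{J. Stat. Phys.} 97, 1999.
\bibitem{mrbayes} J. Huelsenbeck and F. Ronquist. MRBAYES: Bayesian inference of phylogenetic trees. \emph{Bioinformatics} 17, 2001.
\bibitem{LPW} D. Levin, Y. Peres and E. Wilmer. \emph{Markov Chains and Mixing Times}. AMS, 2009.
\bibitem{MP} E. Marinari and G. Parisi. Simulated tempering: a new Monte Carlo scheme. \emph{Europhys. Lett.} 19, 1992.
\bibitem{MV} E. Mossel and E. Vigoda. Limitations of Markov chain Monte Carlo algorithms for Bayesian inference of phylogeny. \emph{Ann. Appl. Probab.} 16, 2006.
\bibitem{Sch} J. Schweinsberg. An $O(n^2)$ bound for the relaxation time of a Markov chain on cladograms. \emph{Random Structures Algorithms} 20, 2002.
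\bibitem{SVmix} D. \v{S}tefankovi\v{c} and E. Vigoda. Phylogeny of mixture models: robustness of maximum likelihood and non-identifiable distributions. \emph{J. Comput. Biol.} 14, 2007.
\bibitem{SV} D. \v{S}tefankovi\v{c} and E. Vigoda. Fast convergence of Markov chain Monte Carlo algorithms for phylogenetic reconstruction with homogeneous data on closely related species. \emph{SIAM J. Discrete Math.} 25, 2011. arXiv:1003.5964.
\bibitem{UFS} E. Urheim, E. Ford and K. St.~John. Characterizing local optima for maximum parsimony. \emph{Bull. Math. Biol.} 78, 2016.
\bibitem{WM} C. Whidden and F. Matsen. Quantifying MCMC exploration of phylogenetic tree space. \emph{Syst. Biol.} 64, 2015.
\bibitem{WSH} D. Woodard, S. Schmidler and M. Huber. Sufficient conditions for torpid mixing of parallel and simulated tempering. \emph{Electron. J. Probab.} 14, 2009.
\bibitem{Xie} W. Xie, P. Lewis, Y. Fan, L. Kuo and M.-H. Chen. Improving marginal likelihood estimation for Bayesian phylogenetic model selection. \emph{Syst. Biol.} 60, 2011.
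\end{thebibliography}

\end{document}
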